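# MINI-BATCH MUON CAN PROVABLY CLIMB THE LOSS OF A WIDE RELU NET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Full-batch Spectral-GD and full-batch Muon train a wide two-layer ReLU net whenever its tangent kernel is positive definite. We show that this guarantee does not survive mini-batching, and we determine how much averaging restores it. Consider Muon with any fixed positive number of tuned Newton–Schulz steps, momentum $\beta$, no weight decay, and batches of size $b$ drawn with replacement, where $(b,\beta)\ne(1,0)$. For every $n\ge C\,b/(1-\beta)$ we construct $n$ examples whose kernel has least eigenvalue at least $1/4$ and on which training fails with high probability at all large widths $m$. The labels are large compared with the output scale and with a prescribed cap on the step size. For every deterministic schedule under that cap, the loss stays above half its initial value and grows quadratically in the cumulative step length, until that length is of order $\sqrt m$. Conversely, with small steps and large width, Muon reaches any target loss on every dataset with least kernel eigenvalue $\lambda_0>0$ once $b/(1-\beta)\ge Cn/\lambda_0$. The constants depend only on the Newton–Schulz polynomial and on a lower bound for nonzero momentum. The worst-case critical effective batch size on well-conditioned data is therefore $\Theta(n)$. Orthogonalization causes the failure: without it, the same method succeeds at every batch size.

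## 1 INTRODUCTION

Muon (Jordan et al., 2024) accumulates mini-batch gradients in a momentum buffer, flattens the singular values of the buffer, and steps along the result. Spectral-GD is its full-batch, momentum-free version with the exact polar factor. Anonymous (2027) proved that Spectral-GD reaches any target loss on a wide two-layer ReLU net, and asked for an extension to momentum and mini-batches. Roy & Chakraborty (2026) handled momentum and the tuned Newton–Schulz map in the full-batch case, and also left mini-batches open.

One would expect the extension to hold. A wide net can fit every example, so gradient noise vanishes at a solution, and in this situation SGD converges at any batch size (Ma et al., 2018; Allen-Zhu et al., 2019). We prove that for Muon the extension is false.

**Existing theory for stochastic Muon.** Several failures are known outside this setting. Do et al. (2026) show that Muon misses the minimizer of a scalar quadratic with skewed noise. Huang et al. (2026) give, for each momentum, a finite sum on which shuffled Muon stays away from stationarity. Both use examples that disagree about the minimizer, in the tradition of the counterexample to Adam of Reddi et al. (2018). Parshakova et al. (2026) and Lai et al. (2026) treat deterministic nonsmooth convex objectives.

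Sign descent can fail even when all examples can be fitted (Karimireddy et al., 2019; Li et al., 2026), and Muon contains sign descent as its diagonal case. Those constructions do not transfer to a ReLU layer. There each example's gradient has rank one, and orthogonalizing it merely normalizes it (Li et al., 2026, Lemma H.1).

**Theorem (Informal Statement of the Main Result).** *Train the first layer of a wide two-layer ReLU net by Newton–Schulz Muon, sampling with replacement. Put $\bar b=b/(1-\beta)$ and exclude $(b,\beta)=(1,0)$. Let constants depend on the polynomial and on a lower bound for nonzero $\beta$.*

- *If $\bar b\le cn$, there is a dataset with $\lambda_0\ge1/4$ and large labels on which the loss rises for all step-size schedules under a prescribed cap, up to cumulative step length of order $\sqrt m$.*
- *If $\bar b\ge Cn/\lambda_0$, small constant steps reach any target loss on every dataset with $\lambda_0>0$.*

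**Why the loss rises.** The buffer supplies both the direction of the step and its preconditioner. An example with a very large residual dominates the buffer and moves the weights along its own gradient. An almost fitted example is preconditioned by the other examples in the buffer, which damp the component that all ReLU gate patterns share. We make these two kinds of example similar. The hard ones then disturb the easy ones, and the easy ones correct the disturbance through their distorted preconditioner. On the hard examples this correction overshoots, and their residuals grow.

**Comparison with earlier guarantees.** To our knowledge this is the first failure of Muon with momentum on a network that can interpolate its data with a well-conditioned kernel. It starts from the standard random initialization, and it is not removed by a wider net or a smaller learning rate. Normalized SGD with the same batches and momentum succeeds on the same data. The divergence theorem is the main contribution. Its converse uses the familiar variance-reducing effect of momentum (Cutkosky & Mehta, 2020). The control of the ReLU gates follows Du et al. (2019) and Anonymous (2027).

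**Organization.** Section 2 sets up the model and Section 3 states the theorems. Section 4 states three lemmas and derives the theorems from them. Appendix A collects facts about orthogonalization, and Appendices B and C prove the lemmas.

## 2 MATHEMATICAL SETUP

**Notation.** We write $\|\cdot\|$ for the Euclidean and Frobenius norms and $\|\cdot\|_{\rm op}$ for the operator norm.

**Model and loss.** The data are $(x_i,y_i)_{i\le n}$ with $x_i\in\mathbb R^d$ and $\|x_i\|=1$. For $W=(w_1,\dots,w_m)\in\mathbb R^{d\times m}$, put
$$u_i(W)=\frac1{\sqrt m}\sum_{r=1}^m a_r\max\{0,w_r^\top x_i\},\qquad e=y-u(W),\qquad L(W)=\tfrac12\|e\|^2 .$$
Only $W$ is trained. The selected gradient of $u_i$ is $x_ig_i(W)^\top$, where the *gate vector* is
$$g_i(W)=m^{-1/2}\big(a_r\mathbb 1\{w_r^\top x_i\ge0\}\big)_{r\le m}.$$

**The algorithm.** At step $t$ draw $b$ indices. Let $G_t$ be the sum of $e_i(t)\,x_ig_i(W_t)^\top$ over them, which is the negative batch gradient. The update is
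$$M_t=\sum_{k=0}^t\omega_kG_{t-k},\qquad Q_t=\mathrm{Orth}(M_t),\qquad W_{t+1}=W_t+\eta_tQ_t. \tag{1}$$
Here $\omega_k=\beta^k$ for $k\ge1$. We take $\omega_0=1$ for ordinary momentum and for $\beta=0$, and $\omega_0=1+1/\beta$ for Nesterov momentum. Define
$$\bar b=\frac b{1-\beta},\qquad S_t=\sum_{s<t}\eta_s .$$
The map $\mathrm{Orth}$ is scale invariant, with $\mathrm{Orth}(0)=0$. It is either the compact polar factor $\mathrm{Polar}(M)$ or, for a polynomial $h$,
$$\mathrm{Orth}(M)=\hat M\,h(\hat M^\top\hat M),\qquad \hat M=M/\|M\|. \tag{2}$$
A constant $h$ gives normalized SGD with momentum.

### 2.1 NTK DEFINITIONS

**Definition 1 (Kernel and ideal gates).** Let $\kappa(\rho)=\frac14+\frac1{2\pi}\arcsin\rho$. Put $H^\infty_{ii'}=x_i^\top x_{i'}\,\kappa(x_i^\top x_{i'})$ and $\lambda_0=\lambda_{\min}(H^\infty)$. *Ideal gates* are vectors $\bar g_i\in\mathbb R^m$ with $\langle\bar g_i,\bar g_{i'}\rangle=\kappa(x_i^\top x_{i'})$.

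**Definition 2 (Mean update).** A *slot* $j$ consists of an age $k\ge0$ and a position in a batch, and has weight $\omega_j=\omega_k$. If $\beta=0$, only age zero occurs. Fill the slots with independent uniform indices, and let $D_i$ be the total weight of the slots holding $i$. For $e\in\mathbb R^n$, define
$$M(e)=\sum_iD_ie_i\,x_i\bar g_i^\top,\qquad \bar Q(e)=\mathbb E\,\mathrm{Orth}(M(e)).$$
The matrices $x_i\bar g_i^\top$ have Gram matrix $H^\infty$, so
$$\|M(e)\|^2\ge\lambda_0\sum_iD_i^2e_i^2. \tag{3}$$

### 2.2 ASSUMPTIONS

**Assumption 1 (Randomness and momentum).** The variables $a_r\sim\mathrm{Unif}\{\pm\alpha\}$, $w_r(0)\sim\mathcal N(0,I_d)$ and the batch indices, which are uniform on $[n]$, are all independent. The momentum lies in $\{0\}\cup[\beta_0,1)$ for a fixed $\beta_0\in(0,1)$.

**Assumption 2 (Orthogonalizing polynomial).** $0<h(s)<h(0)$ for all $s\in(0,1]$.

Assumption 2 holds for any positive number of Muon's tuned Newton–Schulz steps, and for the classical cubic iteration (Appendix A).

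Constants $c,C$ depend only on $h$ and $\beta_0$, and are absolute for $\mathrm{Polar}$. Primed constants may also depend on the data and the hyperparameters, but never on $m$ or on the schedule. Both $\sum_j\omega_j$ and $\sum_j\omega_j^2$ lie in $[c\bar b,C\bar b]$. Dividing $y$ and $\alpha$ by the same number leaves the iterates unchanged, so all proofs take $\alpha=1$.

## 3 MAIN RESULT: THE CRITICAL EFFECTIVE BATCH SIZE

**Theorem 3.1 (Mini-batch Muon climbs the loss).** *Suppose Assumptions 1 and 2 hold and $(b,\beta)\neq(1,0)$. There is $C_\star=C_\star(h,\beta_0)$ with the following property. For every $n\ge C_\star\bar b$, $\alpha>0$, $\bar\eta>0$ and $\delta\in(0,1)$, there are $n$ examples in $\mathbb R^{n+1}$ with $\lambda_0\ge1/4$, and numbers $c'>0$ and $m_0$, such that the following holds. For every $m\ge m_0$ and every deterministic schedule $0\le\eta_t\le\bar\eta$, with probability at least $1-\delta$,*
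$$L(W_t)\ \ge\ \tfrac12L(W_0)+c'S_t^2\qquad\text{for all }t\text{ with }S_t\le c'\sqrt m. \tag{4}$$

The dataset does not depend on $m$. If $\sum_t\eta_t=\infty$, the loss therefore rises to order $m$. The labels are large compared with $\alpha$ and $\alpha\bar\eta$. Equivalently, they can be put in $[-1,1]$ by taking $\alpha$ small.

**Theorem 3.2 (Mini-batch Spectral-GD).** *Under Assumption 1, the conclusion of Theorem 3.1 holds for $\mathrm{Orth}=\mathrm{Polar}$, $\beta=0$, $b\ge2$ and $n\ge C_\star b^{3/2}$, with an absolute constant $C_\star$.*

**Theorem 3.3 (Converse).** *Suppose Assumption 1 holds, $h>0$ on $[0,1]$, and the data have $\lambda_0>0$. Suppose also that one of the following holds:*

1. *$h$ is constant;*
2. *$(b,\beta)=(1,0)$;*
3. *$\bar b\ge Cn/\lambda_0$, for a suitable $C=C(h,\beta_0)$.*

*Then for all $\varepsilon,\delta\in(0,1)$, every sufficiently small constant step $\eta$ and every sufficiently large $m$, with probability at least $1-\delta$ some $t\le C'/\eta$ has $L(W_t)\le\varepsilon$. Here $C'$ may depend on $\varepsilon$ and $\delta$.*

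Thus, on data with $\lambda_0\ge1/4$, Theorems 3.1 and 3.3 match up to a constant factor in $\bar b$. The excluded pair $(1,0)$ is a real exception, because the buffer then has rank one.

## 4 INTERMEDIATE LEMMAS

Let $\mathcal F_t$ be generated by the initialization and the batches before time $t$. Since $\|Q_t\|_{\rm op}\le C$ and $\|g_i\|\le1$, we always have
$$\|W_t-W_0\|_{\rm op}\le CS_t,\qquad |e_i(t+1)-e_i(t)|\le C\eta_t .$$

**Lemma 4.1 (Frozen gates).** *Fix the inputs and $\xi,\delta>0$. There is $c'>0$ such that, for all large $m$, the following hold with probability at least $1-\delta/2$ over the initialization. First, $\|u(W_0)\|\le\sqrt{2n/\delta}$. Second, there are $\mathcal F_0$-measurable ideal gates such that, for all $i$ and all $s<t$ with $S_t\le c'\sqrt m$, we have $\|g_i(W_t)-\bar g_i\|\le\xi$ and*
$$\big|u_i(W_{s+1})-u_i(W_s)-\eta_s\,x_i^\top Q_s\bar g_i\big|\le C\xi\eta_s. \tag{5}$$

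**Lemma 4.2 (Averaging).** *Fix inputs with $\lambda_0>0$, and suppose $\eta_t\le\bar\eta$. Let $\mathrm{Orth}$ be given by (2) with $h>0$ on $[0,1]$. Alternatively, let it be $\mathrm{Polar}$, with $\beta=0$ and linearly independent ideal gates. For every $\chi>0$ there are a lag $\ell\ge0$ and $\xi_0,R_1>0$, independent of $\bar\eta$, with the following properties.*

*(a) On the event of Lemma 4.1 with $\xi\le\xi_0$, if $t\ge\ell$, $S_t\le c'\sqrt m$ and $\|e(t-\ell)\|_\infty\ge R_1\bar\eta$, then*
$$\big\|\mathbb E[Q_t\mid\mathcal F_{t-\ell}]-\bar Q(e(t-\ell))\big\|\le\chi .$$

*(b) Let $X$ be an $\mathcal F_0$-measurable linear functional with $|X(Q)|\le2\|Q\|_{\rm op}$, and let $R>0$. Except with probability $2(\ell+1)\exp(-c\chi^2R/((\ell+1)\bar\eta))$, for all $t$,*
$$\Big|\sum_{\ell\le s<t}\eta_s\big(X(Q_s)-\mathbb E[X(Q_s)\mid\mathcal F_{s-\ell}]\big)\Big|\le\chi(R+S_t).$$

**The hard inputs.** Let $q_0,\dots,q_n$ be an orthonormal basis of $\mathbb R^{n+1}$. There are three classes: *bulk* ($\tau=0$), *easy* ($\tau=1$) and *hard* ($\tau=2$). An example $i$ of class $\tau$ has input
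$$x_i=z_\tau q_0+\sqrt{1-z_\tau^2}\;q_i,\qquad z_0=\zeta/\sqrt{\bar b},\quad z_1=\tfrac12,\quad z_2\in(\tfrac12,\tfrac35].$$
The parameter $\zeta$ will be small. Put $v=\zeta^{1/2}$. Put $\ell_*=1$ if $\beta=0$, and $\ell_*=\log(1/\zeta)/\log(1/\beta)$ otherwise. For a constant $K\ge1$, the easy and hard classes have $\lceil p_1n\rceil$ and $\lceil p_2n\rceil$ members, where
$$p_1=\frac{Kv}{\zeta^{1/10}\,\bar b},\qquad p_2=\frac{v}{\sqrt2\,z_2\,h(1)\,b\,\ell_*}.$$
For $\mathrm{Polar}$, read $h(1)$ as $1$. All remaining examples are bulk.

Write $\kappa_{\tau\tau'}=\kappa(z_\tau z_{\tau'})$. The series of $\arcsin$ has nonnegative coefficients, so the matrix $(\kappa_{\tau\tau'}-\frac14)$ is positive semidefinite. For $m\ge n+4$, the ideal gates can therefore be written as
$$\bar g_i=\gamma_\tau+\nu_i,\qquad \gamma_\tau=\tfrac12\mathbf 1+\gamma'_\tau,\qquad\langle\gamma_\tau,\gamma_{\tau'}\rangle=\kappa_{\tau\tau'}.$$
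Here $\mathbf 1$ is a unit vector orthogonal to every $\gamma'_\tau$. The $\nu_i$ are orthogonal to one another, to $\mathbf 1$ and to every $\gamma'_\tau$, and $\|\nu_i\|^2=\frac12-\kappa_{\tau\tau}>0$. In particular the ideal gates are linearly independent. Also, $H^\infty$ is a positive semidefinite matrix plus the diagonal matrix with entries $\frac12-z_\tau^2\kappa_{\tau\tau}$. Hence $\lambda_0\ge1/4$.

The effect of a matrix $Q$ on example $i$ splits into a class part and an individual part:
$$x_i^\top Q\bar g_i=z_\tau f_\tau(Q)+r_i(Q), \tag{6}$$
$$f_\tau(Q)=q_0^\top Q\gamma_\tau,\qquad r_i(Q)=z_\tau\, q_0^\top Q\nu_i+\sqrt{1-z_\tau^2}\;q_i^\top Q\bar g_i .$$

Let $\mu=\zeta^{11/10}$ in the polynomial case and $\mu=\zeta^{1/5}z_0$ for $\mathrm{Polar}$. Put $\epsilon_0=z_0$ and $\epsilon_1=\epsilon_2=\mu$. Given $A\ge1$, call $e$ *admissible at scale $\Lambda>0$* if:

- every hard residual lies in $[\Lambda/A,\,A\Lambda]$;
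- every easy residual lies in $[-\mu\Lambda,\,\mu\Lambda]$;
- every bulk residual is within $\zeta z_0\Lambda$ of a common value $\bar e$, with $-\bar e\in[z_0\Lambda/A,\,Az_0\Lambda]$.

**Lemma 4.3 (The mean update on the hard inputs).** *In the setting of Theorem 3.1 or 3.2, there is $\theta_0>0$, depending only on $\mathrm{Orth}$, with the following property. Fix $z_2$, $A$ and $K$. For all small $\zeta$ there is $C_\zeta$ such that, if $n\ge C_\zeta\bar b$ (or $n\ge C_\zeta b^{3/2}$ for $\mathrm{Polar}$), there is one number $\theta_*\in[\theta_0,1]$ for which every admissible $e$ satisfies the following.*

*(a) For some real $\Gamma(e)$ and for $\tau=0,1,2$,*
$$f_\tau(\bar Q(e))=v\,\kappa_{\tau2}+\Gamma(e)\big(\kappa_{\tau1}-\theta_*/4\big)+o(v).$$

*(b) If all easy residuals are nonnegative, then $\Gamma(e)\ge0$. If all are at most $-\mu\Lambda/10$, then $\Gamma(e)\le-c_AKv$, where $c_A>0$ depends only on $A$, $h$ and $\beta_0$.*

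*(c) For every example $i$ of class $\tau$, we have $|r_i(\bar Q(e))|\le\frac12\zeta v\epsilon_\tau$.*

*The term $o(v)$ refers to $\zeta\to0$. It, the threshold for $\zeta$, and $C_\zeta$ are uniform in $b$, $\beta$, $n$ and $e$.*

In (a), the first term is the push of the hard examples. The second is the response of the easy ones, with the shared gate component damped by $\theta_*$.

### 4.1 Proof of the divergence theorems

*Proof of Theorems 3.1 and 3.2.*

**Step 1: two combinations that the easy examples cannot move.** For $\theta\in[\theta_0,1]$, define
$$\rho=\frac{\kappa_{21}-\theta/4}{\kappa_{11}-\theta/4},\qquad \rho'=\frac{\kappa_{01}-\theta/4}{\kappa_{11}-\theta/4}.$$
Write $k_{\tau\tau'}=\kappa_{\tau\tau'}-\frac14$. The denominator is at least $k_{11}>0$, so $\rho$ and $\rho'$ are bounded. Direct computation gives
$$\rho\kappa_{12}-\kappa_{22}=(k_{12}-k_{11})\frac{\kappa_{12}}{\kappa_{11}-\theta/4}-(k_{22}-k_{12}),$$
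$$\kappa_{02}-\rho'\kappa_{12}=\frac{k_{11}-(1-\theta)k_{12}}{4\kappa_{11}-\theta}+O(\zeta).$$
The fraction in the first line is at least $\kappa_{11}/(\kappa_{11}-\theta_0/4)>1$. As $z_2\downarrow z_1$, both $(k_{22}-k_{12})/(k_{12}-k_{11})$ and $k_{12}/k_{11}$ tend to $1$. We can therefore fix $z_2$, depending only on $\theta_0$, so that both quantities lie in an interval $[2c_0,C_0]$ with $0<c_0\le1$, for all $\theta\in[\theta_0,1]$ and all small $\zeta$.

From now on take $\theta=\theta_*$. The coefficient $\Gamma(e)$ cancels in both combinations below. By Lemma 4.3(a), for small $\zeta$ and admissible $e$,
$$(\rho f_1-f_2)(\bar Q(e)),\quad(f_0-\rho'f_1)(\bar Q(e))\ \in\ [c_0v,\ 2C_0v]. \tag{7}$$

**Step 2: labels and the invariant.** Give the bulk, easy and hard classes the labels $-z_0vR$, $0$ and $vR$, where $R$ is chosen in Step 3. Define
$$\Lambda_t=v(R+S_t),\qquad F_\tau(t)=\sum_{s<t}\eta_sf_\tau(Q_s),\qquad \Delta_i(t)=u_i(W_t)-z_\tau F_\tau(t),$$
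and put $\Phi=\rho F_1-F_2$ and $\Psi=F_0-\rho'F_1$. We will prove that, for all $t$ in the range of (4),
$$|F_1(t)|\le\mu\Lambda_t,\qquad|\Delta_i(t)|\le\zeta\epsilon_\tau\Lambda_t, \tag{8}$$
$$c_0vS_t-\zeta\Lambda_t\le\Phi(t),\Psi(t)\le2C_0vS_t+\zeta\Lambda_t. \tag{9}$$
The residuals are
$$e_i=\begin{cases}-z_0(vR+\Psi+\rho'F_1)-\Delta_i&\text{(bulk)},\\ -F_1/2-\Delta_i&\text{(easy)},\\ vR+z_2(\Phi-\rho F_1)-\Delta_i&\text{(hard)}.\end{cases} \tag{10}$$
Since $\mu\le\zeta$, for small $\zeta$ the bounds (8) and (9) make $e(t)$ admissible at scale $\Lambda_t$. The constant $A$ depends only on $c_0$ and $C_0$.

Fix this $A$. Next fix $K\ge1$ with $c_AKk_{11}\ge1$. Then fix $\zeta$ small, and set $C_\star=C_\zeta$. Lemma 4.3(a) and (b) now give, for admissible $e$,
$$\begin{aligned}f_1(\bar Q(e))&\le0&&\text{if all easy residuals are at most }-\mu\Lambda/10,\\ f_1(\bar Q(e))&\ge0&&\text{if all easy residuals are nonnegative.}\end{aligned} \tag{11}$$

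**Step 3: replacing the updates by their means.** Put $\epsilon=\min\{z_0,\mu\}$. Choose $\chi$ much smaller than $\zeta^2\epsilon v$, and take $\ell$ from Lemma 4.2. Then choose $\xi$ small, $R$ large and $m_0$ large, in this order. Apply Lemma 4.2(b) to the $n+3$ functionals $X\in\{f_\tau,r_i\}$.

With probability at least $1-\delta$, the event of Lemma 4.1 and all these concentration bounds hold. On this event, suppose that (8) and (9) hold at all times before $t$. Then Lemma 4.2(a) applies at those times, because $\|e\|_\infty\ge vR/A$. So for each such $X$ and every $t_1\le t$,
$$\Big|\sum_{t_1\le s<t}\eta_sX(Q_s)-\sum_{\max\{t_1,\ell\}\le s<t}\eta_sX\big(\bar Q(e(s-\ell))\big)\Big|\le C\chi(R+S_t)+C\ell\bar\eta\le\zeta^2\epsilon\Lambda_t. \tag{12}$$
The same choices ensure that
$$\|u(W_0)\|+C\xi S_t+C(\ell+1)\bar\eta\le\zeta^2\epsilon\Lambda_t. \tag{13}$$

**Step 4: induction.** The invariant holds at $t=0$ by (13). Assume it holds before $t$. Then (7), (12) and (13) give (9). By (5), (6), (12), (13) and Lemma 4.3(c),
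$$|\Delta_i(t)|\le\tfrac12\zeta v\epsilon_\tau S_t+2\zeta^2\epsilon\Lambda_t\le\zeta\epsilon_\tau\Lambda_t .$$

It remains to bound $F_1$. Let $t_1\le t$ be the last time with $|F_1(t_1)|\le\mu\Lambda_{t_1}/2$, and suppose $t_1<t$. One step changes $F_1$ by at most $C\bar\eta$, so by (13) it has constant sign on $(t_1,t]$.

Suppose the sign is positive. For $t_1<s<t$ with $s\ge\ell$, we have $F_1(s-\ell)\ge\mu\Lambda_{s-\ell}/4$. By (10), all easy residuals at time $s-\ell$ are then at most $-\mu\Lambda_{s-\ell}/10$. Hence (11), (12) and (13) give
$$0<F_1(t)\le\tfrac12\mu\Lambda_{t_1}+2\zeta^2\epsilon\Lambda_t\le\mu\Lambda_t .$$
If the sign is negative, the lagged easy residuals are nonnegative, and the second line of (11) gives $F_1(t)\ge-\mu\Lambda_t$. This proves (8).

**Step 5: the loss.** Let $n_2$ be the number of hard examples. By (8)–(10), every hard residual is at least $(1-o(1))vR+c_0vS_t/3$. Therefore
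$$L(W_t)\ge(1-o(1))\,n_2v^2R^2/2+c'S_t^2 .$$
At time zero, the bulk and easy examples contribute at most $C(nz_0^2+p_1n\zeta^2\mu^2)v^2R^2$ to the loss. This is $o(n_2v^2R^2)$, because $n_2\ge cvn/(\bar b\log(1/\zeta))$. So $L(W_0)\le(1+o(1))\,n_2v^2R^2/2$, and (4) follows. $\square$

### 4.2 Proof of the converse

*Proof of Theorem 3.3.* Put $\mathcal U(e)=(x_i^\top\bar Q(e)\bar g_i)_{i\le n}$. We first find a positive definite matrix $P$ such that
$$e^\top P\,\mathcal U(e)\ge c'\|e\|\qquad\text{for all }e. \tag{14}$$

In cases 1 and 2, $\mathrm{Orth}(M)=h(1)M/\|M\|$. Take $P=(H^\infty)^{-1}$. The left side of (14) is then
$$h(1)\,\mathbb E\Big[\sum_iD_ie_i^2\big/\|M(e)\|\Big],$$
with $0/0=0$. Now $\|M(e)\|\le C\bar b\|e\|$ and $\mathbb ED_i\ge c\bar b/n$, which gives (14).

In case 3 take $P=I$. Let $G=\sum_ie_ix_i\bar g_i^\top$, so that $\|G\|\ge\sqrt{\lambda_0}\|e\|$. By independence of the slots, $M(e)$ is a fixed positive multiple of $G+\Xi$, where $\mathbb E\|\Xi\|^2\le Cn\|e\|^2/\bar b$. Let $h_-$ and $h_+$ be the minimum and maximum of $h$ on $[0,1]$. Then $\langle M,\mathrm{Orth}(M)\rangle\ge h_-\|M\|$ and $\|\mathrm{Orth}(M)\|\le h_+$. Hence
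$$e^\top\mathcal U(e)=\langle G,\bar Q(e)\rangle\ge h_-\|G\|-2h_+\mathbb E\|\Xi\|,$$
which gives (14) when $\bar b\ge Cn/\lambda_0$.

Now condition on an initialization as in Lemma 4.1. Let $V_t=\frac12e(t)^\top Pe(t)$, and let $t^\star$ be the first time with $L\le\varepsilon$. The event $\{t-\ell<t^\star\}$ belongs to $\mathcal F_{t-\ell}$, and on it $e=e(t-\ell)$ has norm greater than $\sqrt{2\varepsilon}$. For small $\eta$, Lemma 4.2(a), (5) and (14) give, on this event,
$$\mathbb E[V_{t+1}-V_t\mid\mathcal F_{t-\ell}]\le-\eta\big((c'-C'\chi-C'\xi)\|e\|-C'(\ell+1)\eta\big).$$
Choosing $\chi$, $\xi$ and $\eta$ small in turn, this is at most $-c'\eta\sqrt\varepsilon/2$. Summing up to time $\min\{T,t^\star+\ell\}$ gives
$$\tfrac12c'\eta\sqrt\varepsilon\,(T-\ell)\,\mathbb P(t^\star>T)\le\mathbb EV_\ell\le C'.$$
So some $T=O(1/\eta)$ makes this probability at most $\delta/2$. Since $S_T=O(1)$, Lemma 4.1 covers the whole run for large $m$. $\square$

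## 5 CONCLUSION

Interpolation and width make SGD safe at every batch size, but they do not do this for Muon. Apart from single-example training without momentum, a worst-case guarantee on well-conditioned data needs the buffer to average over a number of samples proportional to $n$, and that order suffices.

The result has limits. The dataset is built for the given batch size and momentum, and $C_\star$ is very large, so we make no claim about typical training runs. We do not describe the dynamics after $S_t$ exceeds order $\sqrt m$. Random reshuffling, weight decay and the exact polar factor with positive momentum are not covered. For the exact polar factor without momentum, we do not know whether the exponent $3/2$ can be lowered to $1$.

## A FACTS ABOUT ORTHOGONALIZATION

**Muon satisfies Assumption 2.** One tuned step maps a singular value $s$ to
$$s\,(3.4445-4.7750s^2+2.0315s^4).$$
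For $s\in(0,1.25]$, the bracket lies in $(0.63,\,3.4445)$ and the image lies in $(0,1.21]$. After $N\ge1$ steps, $s\in(0,1]$ is therefore mapped to $s\,h(s^2)$ with $0<h(s^2)<3.4445^N=h(0)$. The same argument applies to $s(3-s^2)/2$ on $(0,1]$.

**Lemma A.1.** *(a) For the map (2) and $M\ne0$,*
$$\|\mathrm{Orth}(M)-\mathrm{Orth}(M')\|\le C\|M-M'\|/\|M\|.$$
*(b) If $\|E\|,\|F\|\le1/2$, then*
$$\|\mathrm{Polar}((I+E)M(I+F))-\mathrm{Polar}(M)\|\le6(\|E\|+\|F\|).$$

Bounds of type (b) are due to Li (1997). We include a proof that allows any rank.

*Proof.* (a) Normalization changes the distance to at most $2\|M-M'\|/\|M\|$. The map $X\mapsto X(X^\top X)^k$ is $(2k+1)$-Lipschitz on the Frobenius unit ball.

(b) The path $(I+sE)M(I+sF)$, for $0\le s\le1$, has constant rank. At a point $Y=U\Sigma V^\top$ of the path, its derivative is $\dot Y=E_sY+YF_s$, with $\|E_s\|\le2\|E\|$ and $\|F_s\|\le2\|F\|$. The derivative of the polar factor is
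$$U\Omega V^\top+(I-UU^\top)E_sUV^\top+UV^\top F_s(I-VV^\top),$$
where $\Omega_{kl}=(T_{kl}-T_{lk})/(\sigma_k+\sigma_l)$ and $T=(U^\top E_sU)\Sigma+\Sigma(V^\top F_sV)$. Entrywise comparison gives $\|\Omega\|\le2(\|E_s\|+\|F_s\|)$. Integrating over $s$ proves the claim. $\square$

## B PROOFS OF THE TRAJECTORY LEMMAS

*Proof of Lemma 4.1.* Since $\mathbb E\|u(W_0)\|^2=n/2$, Markov's inequality gives the first claim with probability at least $1-\delta/4$.

Write the $m\times n$ matrix of initial gates as $U\mathcal K_m^{1/2}$, where $U$ has orthonormal columns and $\mathcal K_m$ is the Gram matrix of the gates. By the law of large numbers, $\mathcal K_m\to\mathcal K=(\kappa(x_i^\top x_{i'}))$ in probability. The columns of $U\mathcal K^{1/2}$ are ideal gates. With probability tending to one, they lie within $\xi/2$ of the initial gates.

Fix $\iota>0$. With probability tending to one, each $i$ has at most $\iota m$ neurons with $|w_r(0)^\top x_i|\le\iota$. Any other gate that changes needs $|(w_r-w_r(0))^\top x_i|>\iota$. Hence
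$$\|g_i(W)-g_i(W_0)\|^2\le\iota+\frac{\|W-W_0\|_{\rm op}^2}{\iota^2m}.$$
Choose $\iota$, and then $c'$, so that this is at most $\xi^2/4$ on the relevant operator-norm ball. The ball is convex, so (5) follows by integrating $x_i^\top Q_sg_i(W)$ along the step. $\square$

*Proof of Lemma 4.2.* (a) First let $\beta=0$, take $\ell=0$, and use the same batch for $M_t$ and $M(e)$. In the polynomial case, (3) gives
$$\|M_t-M(e)\|\le\xi\sum_iD_i|e_i|\le C'\xi\|M(e)\|,$$
and Lemma A.1(a) applies. For $\mathrm{Polar}$, linear independence of the ideal gates gives $F$ with $(I+F^\top)\bar g_i=g_i(W_t)$ for all $i$ and $\|F\|\le C'\xi$. Then $M_t=M(e)(I+F)$, and Lemma A.1(b) applies.

Now let $\beta>0$ and $e=e(t-\ell)$. Fill the slots of ages $0,\dots,\ell$ with the actual batches, which are independent of $\mathcal F_{t-\ell}$. Fill the older slots with fresh indices. A slot of age at most $\ell$ contributes at most $\omega_j(\xi\|e\|_\infty+C\ell\bar\eta)$ to $\|M_t-M(e)\|$. A slot of age $k>\ell$ contributes at most $\omega_j(2\|e\|_\infty+Ck\bar\eta)$. Therefore
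$$\|M_t-M(e)\|\le C'\big(\xi+\beta^\ell+(\ell+1)/R_1\big)\|e\|_\infty=:\varepsilon'\|e\|_\infty .$$
We can make $\varepsilon'$ arbitrarily small by choosing $\ell$, $\xi_0$ and $R_1$ in turn.

Fix an index maximizing $|e_i|$, and let $k^\star$ be the least age at which it occurs. This age is almost surely finite, and its law does not depend on $e$. By (3), $\|M(e)\|\ge\sqrt{\lambda_0}\,\beta^{k^\star}\|e\|_\infty$. By Lemma A.1(a), the quantity in (a) is at most $C'\,\mathbb E\min\{1,\varepsilon'\beta^{-k^\star}\}$. This tends to zero with $\varepsilon'$.

(b) Split the times by their residue modulo $\ell+1$. Each subsequence of centered terms $Y_s$ is a martingale difference sequence bounded by $C$. By Hoeffding's lemma,
$$\exp\Big(\lambda\sum\eta_sY_s-C\lambda^2\bar\eta\sum\eta_s\Big)$$
is a supermartingale along each subsequence. Take $\lambda=\chi/(C\bar\eta)$ and apply the maximal inequality. Except with probability $\exp(-\lambda\chi R/(\ell+1))$, we have $\sum\eta_sY_s\le\chi\sum\eta_s+\chi R/(\ell+1)$ at all times. Apply this to both signs and sum over the residues. $\square$

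## C PROOF OF LEMMA 4.3

In this appendix constants may depend on $A$. The $O(\cdot)$ and $o(\cdot)$ terms may also depend on $K$. We take $C_\zeta$ large enough that $n\ge\bar b$ and that rounding changes $p_1$ and $p_2$ by a factor $1+O(\zeta)$. The symbols $p_1,p_2$ now denote the rounded frequencies. Put $p=p_1+p_2$, so that $\bar bp=o(1)$.

### C.1 Isolating one special example

Call a slot *special* if it holds an easy or a hard example. Call it *young* if its age is below $\ell_1$, where $\ell_1=1$ for $\beta=0$ and $\ell_1=\lceil4\ell_*\rceil$ otherwise. The expected number of young special slots is
$$b\ell_1p=O(\zeta^{2/5}\log(1/\zeta)).$$
Two or more thus occur with probability $o(v)$. Since $f_\tau(\mathrm{Orth}(M))$ is bounded, we may discard that event. For a young slot $j$ and a special example $i$, the event that $j$ holds $i$ and is the only young special slot has probability $\pi_0/n$, where $\pi_0=(1-p)^{b\ell_1-1}=1-o(1)$.

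For bulk $i$, define $g_i^\circ=\frac12(\mathbf 1+\nu_i/\|\nu_i\|)$. Then
$$\|x_i-q_i\|+\|\bar g_i-g_i^\circ\|\le Cz_0. \tag{15}$$
The vectors $g_i^\circ$ have Gram matrix $\frac14(I+\mathbb J)$, where $\mathbb J$ is the all-ones matrix. We also have
$$\mathbb E\sum_{i\text{ bulk}}D_i^2\le\sum_j\omega_j^2+\frac Cn\Big(\sum_j\omega_j\Big)^2\le C\bar b, \tag{16}$$
and this remains true after conditioning on which young slots are special.

### C.2 Parts (a) and (b) for a polynomial

Define
$$M^\circ=\bar e\sum_{i\text{ bulk}}D_i\,q_i(g_i^\circ)^\top,\qquad\text{so that}\qquad\|M^\circ\|^2=\tfrac12\bar e^2\sum_{i\text{ bulk}}D_i^2 .$$
If at most one young slot is special, the bulk slots have $\sum\omega_j^2\ge c\bar b$. This is where we use that $b\ge2$ or $\beta\ge\beta_0$. Together with (16), it gives
$$\|M^\circ\|\ge c\zeta\Lambda,\qquad\mathbb E\|M^\circ\|^2\le C\zeta^2\Lambda^2. \tag{17}$$

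By (15) and admissibility, the bulk part of $M(e)$ differs from $M^\circ$ by at most $C\zeta^2\Lambda+C\zeta\|M^\circ\|$. The special slots that are not young contribute a matrix of expected norm at most $C\bar bp\zeta^4\Lambda$. A special input is orthogonal to the column space of $M^\circ$, so adding its term to $M^\circ$ does not decrease the norm. By Lemma A.1(a), we may therefore replace the bulk part by $M^\circ$ and delete the old special slots, at a cost $O(\zeta)=o(v)$.

If no young slot is special, the result is zero, because $q_0^\top M^\circ=0$. Hence
$$f_\tau(\bar Q(e))=\frac{\pi_0}n\sum_{j\text{ young}}\ \sum_{i\text{ special}}\mathbb E\,f_\tau\big(\mathrm{Orth}(M_j^\circ+\omega_je_i\,x_i\bar g_i^\top)\big)+o(v). \tag{18}$$
Here $M_j^\circ$ is $M^\circ$ conditioned on $j$ being the only young special slot. The law of $M_j^\circ/\bar e$ depends on neither $i$ nor $e$.

**Hard examples.** We have $\mathrm{Orth}(x_i\bar g_i^\top)=\sqrt2\,h(1)\,x_i\bar g_i^\top$. Apply Lemma A.1(a) and (17). Compare with the rank-one term if $\omega_j\ge\zeta$, and with $M_j^\circ$ otherwise. The expectation in (18) is then
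$$\sqrt2\,h(1)z_2\,\kappa_{\tau2}\,\mathbb 1\{\omega_j\ge\zeta\}+O\big(\min\{\zeta/\omega_j,\ \omega_j/\zeta\}\big).$$
For $\beta=0$ the error is $O(\zeta)$. For $\beta>0$, the number of ages with $\omega_k\ge\zeta$ is $\ell_*+O(1)$, and all these ages are young. The errors sum over the ages to $O(1/(1-\beta))$. Both corrections are $o(\ell_*)$, since $\ell_*\ge c\log(1/\zeta)/(1-\beta)$. By the choice of $p_2$, the hard examples contribute $v\kappa_{\tau2}+o(v)$.

**Easy examples.** Put $\varsigma=\omega_je_i$, $M=M_j^\circ+\varsigma x_i\bar g_i^\top$ and $Z=(M_j^\circ)^\top M_j^\circ/\|M_j^\circ\|^2$. Since $x_i^\top M_j^\circ=0$,
$$M^\top M=(M_j^\circ)^\top M_j^\circ+\varsigma^2\bar g_i\bar g_i^\top,\qquad q_0^\top M=z_1\varsigma\,\bar g_i^\top .$$
Also $|\varsigma|/\|M_j^\circ\|\le C\omega_j\zeta^{1/10}$. Formula (2) therefore gives
$$f_\tau(\mathrm{Orth}(M))=\frac{z_1\varsigma}{\|M_j^\circ\|}\,\langle\gamma_\tau,h(Z)\bar g_i\rangle+O(\omega_j^3\zeta^{3/10}).$$
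In (18), these errors total $O(p_1\bar b\zeta^{3/10})=o(v)$.

The symmetric matrix $h(0)I-h(Z)$ vanishes on vectors orthogonal to all bulk gates $g^\circ$. Both $\gamma_\tau-\frac12\mathbf 1$ and $\bar g_i-\frac12\mathbf 1$ are such vectors. Thus
$$\langle\gamma_\tau,h(Z)\bar g_i\rangle=h(0)\big(\kappa_{\tau1}-\theta/4\big),\qquad\theta=1-\langle\mathbf 1,h(Z)\mathbf 1\rangle/h(0).$$

The spectrum of $Z$ lies in $[0,1]$, and
$$\langle\mathbf 1,Z\mathbf 1\rangle=\frac{\|M_j^\circ\mathbf 1\|^2}{\|M_j^\circ\|^2}=\frac12,$$
whatever the bulk weights are. So the spectral measure of $\mathbf 1$ gives mass at least $1/3$ to $[1/4,1]$. By Assumption 2,
$$1\ge\theta\ge\theta_0:=\frac13\min_{s\in[1/4,1]}\Big(1-\frac{h(s)}{h(0)}\Big)>0 .$$

Define
$$\Gamma(e)=z_1h(0)\pi_0\Big(\frac1n\sum_{i\text{ easy}}e_i\Big)\sum_{j\text{ young}}\omega_j\,\mathbb E\|M_j^\circ\|^{-1}.$$
Let $\theta_*$ be the average of $\theta$, over $j$ and the sampling, with weights $\omega_j\|M_j^\circ\|^{-1}$. The factor $|\bar e|$ cancels from this average, so $\theta_*$ does not depend on $e$. This proves (a).

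By (17) and Jensen's inequality, the last sum in $\Gamma(e)$ is at least $c\bar b/(\zeta\Lambda)$. Since $p_1\bar b\mu/\zeta=(1+o(1))Kv$, part (b) follows.

### C.3 Parts (a) and (b) for the polar factor

Consider a batch with at most one special slot, and now put $M^\circ=\sum_{i\text{ bulk}}D_ie_i\,q_i(g_i^\circ)^\top$. Summing over the distinct bulk examples in the batch, define
$$E=\sum_i(x_i-q_i)q_i^\top,\qquad F^\top=2\sum_i(\bar g_i-g_i^\circ)\nu_i^\top/\|\nu_i\| .$$
The maps $I+E$ and $I+F^\top$ send $q_i$ to $x_i$ and $g_i^\circ$ to $\bar g_i$. They fix the input and the gate of the special example. By (15), $\|E\|+\|F\|\le C\sqrt b\,z_0=C\zeta$. Lemma A.1(b) therefore lets us replace the bulk part by $M^\circ$ at a cost $O(\zeta)$.

A batch with no special slot then contributes zero. Otherwise write the matrix as $M=M^\circ+e_ix_i\bar g_i^\top$, where $x_i^\top M^\circ=0$.

**Hard examples.** With $\hat g=\sqrt2\,\bar g_i$,
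$$M=\Big(I+\frac{\sqrt2\,M^\circ\hat g\,x_i^\top}{e_i}\Big)\Big(M^\circ(I-\hat g\hat g^\top)+e_ix_i\bar g_i^\top\Big).$$
By (16), the perturbation in the first factor has expected norm $O(\zeta)$. The two summands in the second factor have orthogonal row spaces and orthogonal column spaces, so their polar factors add. Use Lemma A.1(b), and use boundedness of $f_\tau$ when the perturbation exceeds $1/2$. This gives
$$\mathbb Ef_\tau(\mathrm{Polar}(M))=\sqrt2\,z_2\kappa_{\tau2}+O(\zeta).$$
The hard examples again contribute $v\kappa_{\tau2}+o(v)$.

**Easy examples.** The batch contains $N\ge1$ distinct bulk examples. Let $\Pi$ project onto the span of their gates $g^\circ$, and put $\tilde g=\bar g_i-\Pi\bar g_i$. The nonzero singular values of $M^\circ$ are at least $cz_0\Lambda$. Hence $\Pi\bar g_i=(M^\circ)^\top\psi$ for some $\psi$ in the column space of $M^\circ$ with $\|\psi\|\le C/(z_0\Lambda)$. Then
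$$M=(I+e_ix_i\psi^\top)(M^\circ+e_ix_i\tilde g^\top),\qquad\|e_ix_i\psi^\top\|=O(\zeta^{1/5}).$$
The second factor is again an orthogonal sum. The Gram matrix $\frac14(I+\mathbb J)$ gives $\langle\mathbf 1,\Pi\mathbf 1\rangle=\theta:=N/(N+1)$. It follows that
$$f_\tau(\mathrm{Polar}(M))=\frac{z_1\,\mathrm{sign}(e_i)}{\|\tilde g\|}\big(\kappa_{\tau1}-\theta/4\big)+O(\zeta^{1/5}),\qquad\|\tilde g\|^2=\frac12-\frac\theta4 .$$
The errors total $O(p_1b\zeta^{1/5})=o(v)$.

The law of $N$ does not depend on $e$. Thus (a) holds with $\theta_0=1/2$, with $\theta_*$ the average of $\theta$ weighted by $\|\tilde g\|^{-1}$, and with
$$\Gamma(e)=z_1\pi_0\,b\;\mathbb E\|\tilde g\|^{-1}\cdot\frac1n\sum_{i\text{ easy}}\mathrm{sign}(e_i).$$
Since $p_1b\ge Kv$, part (b) follows.

### C.4 Part (c)

If example $i$ is absent from all slots, then $q_i^\top M(e)=0$ and $M(e)\nu_i=0$, so $r_i(\mathrm{Orth}(M(e)))=0$. When $\beta=0$, this gives $|r_i(\bar Q(e))|\le Cb/n$. That bound proves (c) for $\mathrm{Polar}$ when $n\ge C_\zeta b^{3/2}$. It also proves (c) for special examples in the polynomial case with $\beta=0$.

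For the remaining cases, note that $\mathrm{Orth}(M)=\hat Mh(\hat M^\top\hat M)=h(\hat M\hat M^\top)\hat M$. With (3), this gives
$$|r_i(\mathrm{Orth}(M(e)))|\le C\,\frac{\|q_i^\top M(e)\|+\|M(e)\nu_i\|}{\|M(e)\|}\le\frac{CD_i|e_i|}{z_0\Lambda\,V},\qquad V^2=\sum_{j\text{ bulk}}\omega_j^2. \tag{19}$$

**Bulk examples.** The bulk slots of weight at least $V/\sqrt{\bar b}$ have total weight at most $V\sqrt{\bar b}$. The weights decay geometrically with age, so the other bulk slots have total weight at most $\bar b\cdot V/\sqrt{\bar b}$. Hence $\sum_{i\text{ bulk}}D_i/V\le2\sqrt{\bar b}$ whenever $V>0$.

By symmetry among the bulk examples, (19) gives $|r_i(\bar Q(e))|\le C\sqrt{\bar b}/n$. This is at most $\frac12\zeta vz_0$ when $n\ge C_\zeta\bar b$.

**Special examples with $\beta>0$.** Condition on a given slot $j$ holding $i$. Divide the ages into consecutive blocks of length $\lceil1/(1-\beta)\rceil$. Block number $k\ge0$ has at least $\bar b$ slots, each of weight at least $c^{k+1}$.

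Call a block *good* if it does not contain $j$ and at least half its slots are bulk. By Markov's inequality, the blocks not containing $j$ fail independently, each with probability at most $2p$. If $k$ is the first good block, then $1/V\le c^{-k-1}\sqrt{2/\bar b}$. Since $p=o(1)$, summing the geometric series gives
$$\mathbb E[1/V\mid j\text{ holds }i]\le C/\sqrt{\bar b}.$$
Summing over $j$ gives $\mathbb E[D_i/V]\le C\sqrt{\bar b}/n$. By (19), $|r_i(\bar Q(e))|\le C\bar b/(\zeta n)$. This is at most $\frac12\zeta v\mu$ when $n\ge C_\zeta\bar b$, which completes the proof. $\square$
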